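# Penalty boundary sequential convex programming without rank conditions: O(ε^{-3/2}) convex programs under Lipschitz Hessians and a bounded penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty boundary sequential convex programming solves a non-convex optimal control problem from an infeasible initial point, and is known to converge to a Karush-Kuhn-Tucker (KKT) point under suitable conditions. In this paper, the constraint boundaries are shifted by a small matrix variable which cancels all second-order linearization errors simultaneously. Suppose that the iterates and the penalty parameter remain bounded. Then every accumulation point of the outputs of the resulting algorithm is a KKT point. If the Hessians are also Lipschitz continuous, an ε-KKT point is obtained after $O(\varepsilon^{-3/2})$ convex programs in total. The penalty is bounded under an error-bound-type condition, and no rank condition on the constraint gradients is needed. To our knowledge, the best earlier bound with tractable subproblems and no rank condition is $O(\varepsilon^{-7/4})$. For a fixed number of constraints, the exponent 3/2 is optimal among dimension-independent bounds for methods that evaluate the data at a bounded number of points per subproblem.

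**Keywords:** Non-convex optimal control; Infeasible initial point; Sequential convex programming; Global convergence; Worst-case complexity

## 1. Introduction

Optimal control problems arise throughout aerospace engineering and robotics. Indirect methods solve their optimality conditions, whereas direct methods discretize them into nonlinear programs [1]. Nonlinear dynamics and collision avoidance make these programs non-convex. For onboard use it is attractive to replace such a program by a sequence of convex ones, each of which can be solved in predictable time. The total time is then governed by the length of the sequence.

A standard convexification is the convex-concave procedure [2]. Penalized slack variables allow it to start from an infeasible point [3], and projection onto obstacles improves its linearizations [4]. Zhang, Jin and Li [5] combine an exact penalty with an approximation point on the constraint boundary. Their main theorem is global convergence to a KKT point of the original problem. The boundary point is meant to save iterations, which raises the question of how few convex programs can be guaranteed to suffice.

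For related first-order methods, convergence of the iterates on tame problems is established in [6], and $O(\varepsilon^{-2})$ convex subproblems suffice under a bounded penalty or a constraint qualification [7,8]. For unconstrained problems with Lipschitz Hessians, the sharp order is $\varepsilon^{-3/2}$ [9,10]. Second-order results with constraints fall into three groups.

The first group counts evaluations or non-convex model problems [11,12]. In particular, Nabou and Necoara [12] obtain the order $\varepsilon^{-3/2}$ from a feasible point under the Mangasarian-Fromovitz constraint qualification (MFCQ). Each of their iterations needs a KKT point of a non-convex model. They propose a convex reformulation of it, but convex duals of models with several non-convex constraints need not be exact.

The second group uses structure in the constraints. The order $\varepsilon^{-3/2}$ is known for linear constraints [13]. Dimou and O'Neill [14] prove it for equality constraints with linearly independent gradients (LICQ), and ask about inequality constraints and weaker assumptions. Recent work on inequalities treats a fixed barrier parameter under a full-rank assumption [15], or keeps the iterates strictly feasible in local logarithmic coordinates [16].

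The third group uses tractable subproblems and no rank condition. Here the best bound that we know is that of Hinder and Ye [17], who find a $\mu$-approximate Fritz John point with $O(\mu^{-7/4})$ trust-region subproblems.

This paper closes the gap between 7/4 and 3/2 for the penalty model. Its contributions are the following.

- A boundary matrix is introduced. It makes the linearized constraints accurate to third order when the Hessians are Lipschitz, while the subproblem stays convex.
- For Lipschitz Hessians and bounded data along the run, the penalty model is solved to accuracy $\mu$ with $O(\mu^{-3/2})$ convex programs, without any constraint qualification (Theorem 1).
- If the penalty also stays bounded, global convergence to KKT points holds together with a total bound $O(m^2\varepsilon^{-3/2})$, where $m$ counts the constraints. The penalty can diverge only toward infeasible stationary points or points where the error bound fails (Theorem 2).

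The algorithm is a modification of the scheme in [5]; the bound is not claimed for the original iteration. Several ingredients are classical: the combination of a penalty and a barrier [18], semidefinite lifting [19], and rank reduction at extreme points [20]. What we believe to be new is carrying the lifted matrix from one iteration to the next and pairing it with the whole KKT matrix.

Section 2 states the problem. Section 3 presents the penalty model, the new approximation point and the algorithm. Section 4 contains the convergence analysis, Section 5 applies it to trajectory planning, and Section 6 concludes.

## 2. Problem statement

This section gives the model and recalls the usual convexification for comparison. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\operatorname{tr}(AB)$.

### 2.1. Problem model

Consider a discrete optimal control problem with nonlinear dynamics, a non-convex cost and non-convex path constraints. As in [5], all states and controls are stacked in a vector $y\in\mathbb R^n$.

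**P0:**
$$\min_y f(y)\quad\text{s.t.}\quad g_i(y)\le0,\ i=1,\dots,p,\qquad h_j(y)=0,\ j=1,\dots,q. \tag{1}$$

All functions are twice continuously differentiable. Append the functions $h_j$, $-h_j$ and the zero function to the inequalities. This gives a list $g_1,\dots,g_m$ with $m=p+2q+1$. The constraint violation is
$$v(y)=\max_{1\le i\le m}g_i(y)\ge0 .$$
Sums over $i$ run from $1$ to $m$.

**Definition 1.** A point $y$ is an *ε-KKT point* of **P0**, with multiplier $\pi\ge0$, if
$$v(y)\le\varepsilon,\qquad \Big\|\nabla f(y)+\sum_i\pi_i\nabla g_i(y)\Big\|\le\varepsilon,\qquad \sum_i\pi_i|g_i(y)|\le\varepsilon. \tag{2}$$

For $\varepsilon=0$ these are the KKT conditions. The multiplier of $h_j$ is the difference of the multipliers of $h_j$ and $-h_j$.

A point $y$ is *infeasible stationary* if $v(y)>0$ and $0\in\operatorname{conv}\{\nabla g_i(y):g_i(y)=v(y)\}$. The *error bound* holds at a feasible point if, near that point, the distance to the feasible set is at most a constant times $v$. This is weaker than MFCQ, and hence weaker than LICQ.

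### 2.2. Sequential convex programming

The usual method writes each function as a convex part plus a concave part and linearizes the latter. It can need order $\varepsilon^{-2}$ iterations on very smooth problems.

For example, take $f(y)=\sin(2\varepsilon y)$ with $\varepsilon\le1/2$, no constraints, and convex part $y^2$. The iteration is $y^+=y-f'(y)/2$, so each step has length at most $\varepsilon$. Since $|f'(y)|\le\varepsilon$ requires $|y|\ge\pi/(6\varepsilon)$, at least $\pi/(6\varepsilon^2)$ steps are needed from $y=0$.

## 3. Penalty boundary sequential convex programming algorithm

### 3.1. Exact penalty model

Introduce a slack variable $t$, write $w=(y,t)$, and let $\rho\ge1$ be the penalty parameter.

**P1:**
$$\min_w\ c_0(w):=f(y)/\rho+t\quad\text{s.t.}\quad c_i(w):=g_i(y)-t\le0,\ i=1,\dots,m. \tag{3}$$

Every $y$ becomes strictly feasible for **P1** when $t$ is large. For $0<\mu\le1/m$, a pair $(w,\lambda)$ with $\lambda>0$ is called a *μ-solution* of **P1** if
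$$c_i(w)<0,\quad \lambda_i|c_i(w)|\le2\mu\quad(1\le i\le m),\qquad \Big\|\nabla c_0(w)+\sum_i\lambda_i\nabla c_i(w)\Big\|\le\mu. \tag{4}$$

### 3.2. Boundary matrix and convex subproblem

Let $z=(d,\nu)\in\mathbb R^{n+1}\times\mathbb R^m$, and use the convention $\nu_0=0$. Define symmetric matrices $K_i(y)$ by
$$z^TK_i(y)z=d^T\nabla^2c_i(w)\,d+2\nu_i\nabla c_i(w)^Td,\qquad i=0,\dots,m. \tag{5}$$
They do not depend on $t$.

Put $\kappa=2m+2$. Given a radius $r>0$, a symmetric *boundary matrix* $B$ is *admissible* if
$$0\preceq B\preceq r^2I,\qquad \operatorname{tr}B\le\kappa r^2 .$$
It shifts the cost and the constraint boundaries to
$$\hat c_i(w,B)=c_i(w)+\tfrac12\langle K_i(y),B\rangle,\qquad i=0,\dots,m.$$
The merit function is
$$\Phi(y,B)=\min_t\Big\{\hat c_0((y,t),B)-\mu\sum_i\log\big(-\hat c_i((y,t),B)\big)\Big\}. \tag{6}$$
Here $-\log s=+\infty$ for $s\le0$. The minimum is attained at a unique $t$, which is always used to complete the current $y$ to $w$. The margins $s_i=-\hat c_i(w,B)$ then satisfy $\sum_i\mu/s_i=1$, so
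$$s_i\ge\mu. \tag{7}$$

At the current point, define the affine functions
$$\ell_i(z,Z)=c_i(w)+\nabla c_i(w)^Td+\tfrac12\langle K_i(y),Z\rangle$$
and the compact convex set
$$\mathcal C=\{(z,Z):\ zz^T\preceq Z\preceq r^2I,\ \operatorname{tr}Z\le(\kappa+1)r^2\}.$$
Every element of $\mathcal C$ has $\|z\|\le r$. The convex subproblem is the following.

**P2:**
$$\min_{(z,Z)\in\mathcal C}\ Q(z,Z):=\ell_0(z,Z)-\mu\sum_i\log\big(-\ell_i(z,Z)\big). \tag{8}$$

Note that $(0,B)\in\mathcal C$ and $Q(0,B)=\Phi(y,B)$. The dual function, for $\lambda>0$, is
$$Q_*(\lambda)=\min_{\mathcal C}\Big\{\ell_0+\sum_i\lambda_i\ell_i\Big\}+\mu\sum_i\big(1+\log(\lambda_i/\mu)\big).$$
A minimizer of **P2** exists, and first-order optimality shows that $\lambda_i=-\mu/\ell_i$ at that minimizer gives a zero duality gap. We only require $(z,Z)\in\mathcal C$ and $\lambda>0$ with
$$Q(z,Z)-Q_*(\lambda)\le\Delta,\qquad \Delta:=\mu r/100. \tag{9}$$

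By a Schur complement, $zz^T\preceq Z$ is a linear matrix inequality. Thus **P2** is a standard conic program of size polynomial in $n$ and $m$, to which polynomial-time interior-point methods apply [21].

### 3.3. New approximation point

The *trial pair* is built from $(z,Z)$ in two steps.

**Half step.** Set
$$w'=w+\tfrac12d,\qquad B'=\tfrac12(B+Z)-\tfrac14zz^T. \tag{10}$$
Then $0\preceq B'\preceq r^2I$ and $\operatorname{tr}B'\le(\kappa+1)r^2$. If $\operatorname{tr}B'\le\kappa r^2$, the trial pair is $(y',B')$.

**Release step.** Otherwise, write $B'=r^2\sum_j\beta_je_je_j^T$ with orthonormal eigenvectors $e_j$. Consider the polytope of vectors $\beta$ with entries in $[0,1]$ that preserve the $m+2$ numbers
$$\operatorname{tr}B',\qquad \langle K_i(y'),B'\rangle,\quad i=0,\dots,m.$$
Move to a vertex of this polytope and call the resulting matrix $B''$.

A vertex has at most $m+2$ fractional entries, and the entries sum to more than $2m+2$. Hence the eigenspace of $B''$ for the eigenvalue $r^2$ has dimension at least $m+1$. It therefore contains a vector $\tilde z=(\tilde d,\tilde\nu)$ with
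$$\|\tilde z\|=r,\qquad \nabla c_i(w')^T\tilde d=0\quad(1\le i\le m),\qquad \nabla c_0(w')^T\tilde d\le0. \tag{11}$$
The trial pair consists of the $y$-part of $w'+\tilde d$ and the matrix $B''-\tilde z\tilde z^T$. In both cases the trial matrix is admissible.

If the trial pair does not reduce $\Phi$ enough, a *candidate solution* is formed at the current point. With $\lambda$ from (9), let
$$K=K_0(y)+\sum_i\lambda_iK_i(y),\qquad b=\Big(\nabla c_0(w)+\sum_i\lambda_i\nabla c_i(w),\ 0\Big).$$
Let $z^c=(d^c,\nu^c)$ be a feasible point of the convex problem
$$\min\{\|b+Kz\|:\ \|z\|\le r\} \tag{12}$$
whose value is within $\mu/20$ of the minimum. The candidate is
$$w^c=w+d^c,\qquad \lambda_i^c=\lambda_i(1+\nu_i^c). \tag{13}$$

### 3.4. Main algorithm

Fix an arbitrary initial point $y^0$, feasible or not.

**Algorithm 1** (input: $\rho$, $\mu$ and a warm start $y$). Set $r=r_0:=1/(50\sqrt\kappa)$.

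1. Set $B=0$. If $\Phi(y,0)>\Phi(y^0,0)$, replace $y$ by $y^0$.
2. Solve **P2** to the accuracy (9) and form the trial pair.
3. If its merit is at most $\Phi(y,B)-\Delta$, accept it as $(y,B)$ and go to Step 2.
4. Form the candidate (13). If it satisfies (4), return it. Otherwise halve $r$ and go to Step 1.

**Algorithm 2.** Set $\rho=2$, $j=0$ and $y=y^0$.

1. Put $\varepsilon_j=2^{-j}$ and $\mu=\varepsilon_j/(m\rho^2)$. Run Algorithm 1 to obtain $((y,t),\lambda)$.
2. If $y$ is an $\varepsilon_j$-KKT point with multiplier $\pi=\rho\lambda$, *output* $y$ and increase $j$ by one. Otherwise *reject* $y$ and double $\rho$. Go to Step 1.

An *iteration* is one execution of Step 2 of Algorithm 1, and an *iterate* is a point $y$ at which **P2** is formed. An iteration solves at most two convex programs, (8) and (12), and evaluates the data at no more than three new points. The remaining work is linear algebra and the scalar minimizations (6), which we treat as exact. Neither algorithm uses any smoothness constant.

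## 4. Convergence analysis

**Assumption 1.** There are $\alpha\in[0,1]$, $L\ge1$, $f_{\rm low}\in\mathbb R$ and a set $\Omega$ containing the closed unit balls around $y^0$ and all iterates, such that on $\Omega$:

- $f\ge f_{\rm low}$;
- $|g_i|\le L$, $\ 1+\|\nabla g_i\|\le L$ and $\|\nabla^2g_i\|\le L$ for every $i$;
- $\|\nabla^2\varphi(y)-\nabla^2\varphi(y')\|\le L\|y-y'\|^\alpha$ for $\varphi=f,g_1,\dots,g_m$.

If the iterates are bounded, this holds automatically with $\alpha=0$. It then holds with $\alpha=1$ when the Hessians are locally Lipschitz. Section 5 gives a checkable condition for boundedness.

In Sections 4.1 and 4.2, Assumption 1 is in force, $r\le r_0\le1/100$, and
$$E:=L\kappa r^{2+\alpha}.$$
From (5), $\|K_i(y)\|\le2L$ for $i\ge1$. Along a segment in $\Omega$ of length at most $r$, each of $K_0,\dots,K_m$ changes by at most $Lr^\alpha+Lr\le2Lr^\alpha$.

### 4.1. Descent of the merit function

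The first lemma explains the boundary matrix: subtracting $zz^T$ from it cancels the curvature of all the functions at once.

**Lemma 1.** *Suppose that the ball of radius $r$ around $y$ lies in $\Omega$. For $(z,Z)\in\mathcal C$ and $i=0,\dots,m$,*
$$\big|\hat c_i(w+d,Z-zz^T)-\ell_i(z,Z)+\nu_i\nabla c_i(w)^Td\big|\le2E. \tag{14}$$

**Proof.** Replacing $c_i(w+d)$ by its second-order Taylor polynomial costs at most $\frac12Lr^{2+\alpha}$. The matrix $Z-zz^T$ is positive semidefinite with trace at most $(\kappa+1)r^2$. Hence evaluating $K_i$ at $y$ instead of at the new point costs at most $L(\kappa+1)r^{2+\alpha}$. The two errors sum to at most $2E$. What remains is
$$c_i+\nabla c_i^Td+\tfrac12d^T\nabla^2c_i\,d+\tfrac12\langle K_i,Z\rangle-\tfrac12z^TK_iz,$$
which equals $\ell_i(z,Z)-\nu_i\nabla c_i^Td$ by (5). ∎

**Lemma 2.** *The merit $\Phi^+$ of the trial pair satisfies*
$$\Phi^+\le\tfrac12\big(\Phi(y,B)+Q(z,Z)\big)+9E+\tfrac12\mu r^2. \tag{15}$$

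**Proof.** For $i\ge1$ put
$$\tilde s_i=-\ell_i(z,Z)>0,\qquad \bar s_i=\frac{s_i+\tilde s_i}{2},\qquad \delta_i=\frac{\tilde s_i-s_i}{\tilde s_i+s_i}\in(-1,1).$$
Since $\nabla c_i^Td=s_i-\tilde s_i-\frac12\langle K_i,Z-B\rangle$, we have
$$|\nabla c_i^Td|\le2\bar s_i|\delta_i|+3L\kappa r^2 .$$
As $|\nu_i|\le r$, it follows that $\frac14|\nu_i\nabla c_i^Td|\le\frac12\bar s_i|\nu_i\delta_i|+E$.

Apply Lemma 1 to $(z/2,(B+Z)/2)\in\mathcal C$. This gives
$$\hat c_i(w',B')\le-\bar s_i\big(1-\tfrac12|\nu_i\delta_i|\big)+3E\quad(i\ge1),$$
$$\hat c_0(w',B')\le\tfrac12\big(\ell_0(0,B)+\ell_0(z,Z)\big)+2E .$$
Increase $t$ by $3E$. This adds $3E$ to $\hat c_0$ and makes the $i$th margin at least $\bar s_i(1-\frac12|\nu_i\delta_i|)$.

The identity $s_i\tilde s_i=\bar s_i^2(1-\delta_i^2)$ gives $\log\bar s_i\ge\frac12\log(s_i\tilde s_i)+\frac12\delta_i^2$. Also $\log(1-a)\ge-2a$ for $0\le a\le\frac12$. Thus the logarithm of the $i$th margin is at least
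$$\tfrac12\log(s_i\tilde s_i)+\tfrac12\delta_i^2-|\nu_i\delta_i|\ \ge\ \tfrac12\log(s_i\tilde s_i)-\tfrac12\nu_i^2 .$$
Summing and using $\|\nu\|\le r$, we obtain
$$\Phi(y',B')\le\tfrac12\big(\Phi(y,B)+Q(z,Z)\big)+5E+\tfrac12\mu r^2 .$$

Now suppose that the release step is taken. Conditions (11) do not depend on $t$, so we may give $w'$ the minimizing $t$ from (6). Replacing $B'$ by $B''$ changes no $\hat c_i$. Apply Lemma 1 at $w'$ to $(\tilde z,B'')\in\mathcal C$. By (11), each of $\hat c_0,\dots,\hat c_m$ increases by at most $2E$. Increasing $t$ by $2E$ restores all margins. The merit therefore increases by at most $4E$, and (15) follows. ∎

### 4.2. Termination for the penalty model

The next two lemmas show that a small predicted decrease yields a solution of the unshifted model **P1**. The matrix $K$ may be singular or indefinite.

**Lemma 3.** *If $\Phi(y,B)-Q_*(\lambda)\le5\Delta$, then*
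$$0.9\mu\le\lambda_is_i\le1.1\mu\quad(1\le i\le m),\qquad \min_{\|z\|\le r}\|b+Kz\|\le\frac{3\mu}{20}. \tag{16}$$

**Proof.** Let $\omega(a)=a-1-\log a\ge0$. Direct substitution gives
$$\Phi(y,B)-Q_*(\lambda)=\mu\sum_i\omega(\lambda_is_i/\mu)-\min_{(z,Z)\in\mathcal C}\big\{b^Tz+\tfrac12\langle K,Z-B\rangle\big\}.$$
The minimum is nonpositive because $(0,B)\in\mathcal C$. Hence both contributions lie in $[0,5\Delta]$.

In particular $\omega(\lambda_is_i/\mu)\le r/20\le1/2000$. The function $\omega$ is convex, vanishes at $1$, and exceeds $0.004$ at $0.9$ and $1.1$. This proves the first claim.

Choose an orthonormal eigenbasis of $K$. Let $\Pi$ be the orthogonal projector onto the eigenvectors with negative eigenvalues, keeping only the $\kappa$ most negative if there are more than $\kappa$. In this basis the diagonal entries of $B/r^2$ lie in $[0,1]$ and sum to at most $\kappa$. Therefore $\langle K,B\rangle\ge r^2\langle K,\Pi\rangle$, and
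$$b^Tz+\tfrac12\langle K,Z-r^2\Pi\rangle\ge-5\Delta\qquad\text{for all }(z,Z)\in\mathcal C. \tag{17}$$

First take $z$ in the range of $\Pi$ with $\|z\|\le r$, and $Z=r^2\Pi$. Then (17) gives
$$\|\Pi b\|\le5\Delta/r .$$

Next take $z\in\ker\Pi$ with $\|z\|\le r$, and $Z=r^2\Pi+zz^T$. This pair lies in $\mathcal C$, since the trace allowed in $\mathcal C$ is $(\kappa+1)r^2$. Hence
$$\psi(z):=b^Tz+\tfrac12z^TKz\ge-5\Delta .$$
Let $z^*$ minimize $\psi$ over this ball in the $K$-invariant subspace $\ker\Pi$. By the optimality conditions for the trust-region problem [22], there is $\sigma\ge0$ with
$$(I-\Pi)b+(K+\sigma I)z^*=0,\qquad \sigma(r-\|z^*\|)=0,\qquad K+\sigma I\succeq0\ \text{ on }\ker\Pi .$$
Consequently
$$-5\Delta\le\psi(z^*)=-\tfrac12z^{*T}(K+\sigma I)z^*-\tfrac12\sigma r^2\le-\tfrac12\sigma r^2 ,$$
so $\sigma r\le10\Delta/r$. Finally,
$$\|b+Kz^*\|\le\|\Pi b\|+\sigma r\le15\Delta/r=3\mu/20 .\qquad∎$$

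Define
$$r_*=\Big(\frac{\mu}{2500L\kappa}\Big)^{1/(1+\alpha)} .$$
Since $\mu\le1\le L$ and $\alpha\le1$, we have $r_*\le r_0$.

**Lemma 4.** *If $r\le r_*$ and the trial pair is not accepted, then the candidate (13) is a μ-solution of* **P1**.

**Proof.** We have $E\le\Delta/25$ and $\frac12\mu r^2\le\Delta/2$, so the error terms in (15) sum to at most $\Delta$. Since $\Phi^+>\Phi(y,B)-\Delta$, Lemma 2 gives $\Phi(y,B)-Q(z,Z)<4\Delta$. By (9), Lemma 3 applies. Thus $\|b+Kz^c\|\le\mu/5$, and the two blocks of this vector give
$$\Big\|\nabla c_0+\sum_i\lambda_i^c\nabla c_i+\Big(\nabla^2c_0+\sum_i\lambda_i\nabla^2c_i\Big)d^c\Big\|\le\frac\mu5, \tag{18}$$
$$\lambda_i|\nabla c_i^Td^c|\le\frac\mu5 . \tag{19}$$
All derivatives here are evaluated at $w$.

Because $|\nu_i^c|\le1/100$, we have $0.99\lambda_i\le\lambda_i^c\le1.01\lambda_i$. The $t$-component of (18) is $|1-\sum_i\lambda_i^c|\le\mu/5$. Hence $\sum_i\lambda_i\le2$.

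Let $R_i=\nabla c_i(w^c)-\nabla c_i(w)-\nabla^2c_i(w)d^c$, so that $\|R_i\|\le Lr^{1+\alpha}$. The gradient of the Lagrangian at $(w^c,\lambda^c)$ equals the vector in (18) plus
$$R_0+\sum_i\lambda_iR_i+\sum_i\lambda_i\nu_i^c\big(\nabla c_i(w^c)-\nabla c_i(w)\big).$$
Its norm is therefore at most $\mu/5+3Lr^{1+\alpha}+2Lr^2\le\mu$.

Finally, $c_i(w)=-s_i-\frac12\langle K_i,B\rangle$. Using (19), (16) and (7),
$$|c_i(w^c)+s_i|\le\frac{\mu}{5\lambda_i}+L\kappa r^2+\tfrac12Lr^2\le\frac{s_i}{4.5}+\frac{\mu}{1250}\le\frac{s_i}2 .$$
Thus $c_i(w^c)<0$ and $\lambda_i^c|c_i(w^c)|\le1.01\cdot1.5\cdot1.1\,\mu<2\mu$. ∎

**Theorem 1.** *Let Assumption 1 hold, $\rho\ge1$ and $0<\mu\le1/m$. Put $D=f(y^0)-f_{\rm low}+5L$. Then Algorithm 1 returns a μ-solution of* **P1** *after at most*
$$800\,D\,(2500L\kappa)^{\frac1{1+\alpha}}\ \mu^{-\frac{2+\alpha}{1+\alpha}} \tag{20}$$
*iterations.*

**Proof.** We first bound the range of the merit. By Steps 1 and 3, and by taking $t=L+1$ in (6), every iterate satisfies
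$$\Phi(y,B)\le\Phi(y^0,0)\le f(y^0)/\rho+L+1 .$$

Let $B_y$ be the $n\times n$ block of $B$ that corresponds to $y$. Its trace is at most $\kappa r_0^2\le1$, so it is a convex combination of matrices $aa^T$ with $\|a\|\le1$. For each such $a$, Taylor's theorem gives
$$f(y)+\tfrac12a^T\nabla^2f(y)a\ge\tfrac12\big(f(y+a)+f(y-a)\big)-\tfrac L2\ge f_{\rm low}-\tfrac L2 .$$
Hence $\hat c_0\ge t+f_{\rm low}/\rho-L/2$. Moreover $0<s_i\le t+2L$ and $m\mu\le1$, so $\mu\sum_i\log s_i\le t+2L$. Therefore
$$\Phi(y,B)\ge f_{\rm low}/\rho-5L/2 .$$
The merit thus stays in an interval of length at most $D$.

At a fixed radius, every iteration but the last lowers the merit by at least $\Delta$. There are at most $D/\Delta+1\le200D/(\mu r)$ iterations at that radius. By Lemma 4, the radius is halved only when $r>r_*$. All radii therefore exceed $r_*/2$, and their reciprocals sum to at most $4/r_*$. The total is at most $800D/(\mu r_*)$, which is (20). ∎

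### 4.3. Global convergence for the original problem

For $\theta\in(0,1]$, call a point $y$ *θ-regular* if there is a vector $\xi$ with
$$\|\xi\|\le v(y),\qquad \max_i\{g_i(y)+\nabla g_i(y)^T\xi\}\le(1-\theta)v(y). \tag{21}$$
Feasible points satisfy this with $\xi=0$.

**Lemma 5.** *Suppose that $y^*$ is infeasible but not stationary, or that it is feasible and satisfies the error bound. Then, for some $\theta>0$, all points near $y^*$ are θ-regular.*

**Proof.** In the first case, separation gives a direction along which every $g_i$ with $g_i(y^*)=v(y^*)$ has a negative derivative. A small multiple $\xi$ of it satisfies both inequalities in (21) strictly at $y^*$, for some $\theta>0$. By continuity the same $\xi$ works nearby.

In the second case, let $\beta\ge1$ be an error bound constant. Let $y+\xi_1$ be a feasible point nearest to $y$, so that $\|\xi_1\|\le\beta v(y)$. For $y$ near $y^*$,
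$$g_i(y)+\nabla g_i(y)^T\xi_1\le g_i(y+\xi_1)+O(v(y)^2)\le v(y)/2 .$$
By convexity of the maximum, $\xi=\xi_1/\beta$ satisfies (21) with $\theta=1/(2\beta)$. ∎

**Lemma 6.** *Let $((y,t),\lambda)$ be returned in Step 1 of Algorithm 2. Then $y$ is output in each of the following cases:*

*(a) $\rho\ge4$ and $v(y)\le\varepsilon_j/(4\rho)$;*

*(b) $y$ is θ-regular, $\|\nabla f(y)\|\le G$ with $G\ge1$, and $\rho\ge16G/\theta$.*

**Proof.** Write $v=v(y)$ and $\Lambda=\sum_i\lambda_i$. Since $\mu\le1/4$ and $t>v$, conditions (4) give
$$\tfrac34\le\Lambda\le\tfrac54,\qquad \sum_i\lambda_i(v-g_i)\le2m\mu,\qquad \Big\|\nabla f+\sum_i\rho\lambda_i\nabla g_i\Big\|\le\rho\mu\le\varepsilon_j. \tag{22}$$
As $|g_i|\le v+(v-g_i)$, we have $\sum_i\rho\lambda_i|g_i|\le2\rho v+2\varepsilon_j/\rho$. This proves (a).

For (b), multiply the $i$th inequality in (21) by $\lambda_i$ and sum. By (22),
$$\Lambda\theta v\le2m\mu+(G/\rho+\mu)v .$$
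Here $G/\rho+\mu\le2G/\rho\le\theta/8$. Hence $v\le4\varepsilon_j/(\theta\rho^2)\le\varepsilon_j/(4\rho)$, and (a) applies. ∎

The main result can now be stated.

**Theorem 2.** *Run Algorithm 2 from any initial point, and let Assumption 1 hold.*

*(i) Suppose that $\rho\le\bar\rho$ throughout. Then the outputs form an infinite sequence, and each of its accumulation points is a KKT point of* **P0**. *For every $\varepsilon\in(0,1]$, an ε-KKT point is output after at most*
$$1600\,D\,(2500L\kappa)^{\frac1{1+\alpha}}\Big(\frac{2m\bar\rho^{\,2}}{\varepsilon}\Big)^{\frac{2+\alpha}{1+\alpha}} \tag{23}$$
*iterations in total. For $\alpha=1$, the number of convex programs is thus*
$$O\big(D\sqrt L\;\bar\rho^{\,3}\,m^2\,\varepsilon^{-3/2}\big),$$
*with an absolute implied constant.*

*(ii) Suppose that every infeasible $y\in\Omega$ is θ-regular and satisfies $\|\nabla f(y)\|\le G$, where $G\ge1$. Then (i) applies with $\bar\rho=32G/\theta$.*

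*(iii) If $\rho$ is unbounded, every accumulation point of the rejected points is either infeasible stationary, or a feasible point at which the error bound fails. In particular, (i) applies whenever $\Omega$ is compact and contains no such point.*

**Proof.** (i) Every call of Algorithm 1 terminates by Theorem 1, and there are only finitely many rejections. So an output is produced for each $j$. By (22), the multipliers satisfy $\sum_i\pi_i\le\frac54\bar\rho$. Along a convergent subsequence of outputs, we may therefore extract convergent multipliers and pass to the limit in (2).

Let $J$ be the first index with $\varepsilon_J\le\varepsilon$. Then $\varepsilon_J>\varepsilon/2$, so the call that produces this output has $\mu\ge\varepsilon/(2m\bar\rho^2)$. From one call to the next, $\mu$ decreases by a factor of at least two. The sum of the bounds (20) is thus at most twice the last one, which gives (23).

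(ii) All returned points lie in $\Omega$. By Lemma 6, none is rejected once $\rho\ge16G/\theta$: use (a) for feasible points and (b) for infeasible ones. Hence $\rho\le32G/\theta$.

(iii) Along the rejected points, $\rho\to\infty$. Let $y^*$ be an accumulation point of neither stated type. By Lemma 5 and the continuity of $\nabla f$, Lemma 6(b) applies near $y^*$ for all large $\rho$. This contradicts rejection. ∎

**Proposition 1.** *Fix $m$, and let $\alpha=1$. No method that evaluates the data at a bounded number of points per convex program has a dimension-independent bound $o(\varepsilon^{-3/2})$ on the problems covered by Theorem 2(ii).*

**Proof.** We use Theorem 2 of Carmon, Duchi, Hinder and Sidford [10]. It states that there is a constant $c>0$ with the following property. For every $\varepsilon$ and every algorithm, possibly randomized and given all derivatives, there is a smooth function $f$ on some $\mathbb R^n$, with 1-Lipschitz Hessian and $f(0)-\inf f\le1$, on which the median number of queries needed to reach $\|\nabla f\|\le\varepsilon$ is at least $c\varepsilon^{-3/2}$.

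Add $m-1$ constraints $g_i\equiv-1$ and take $y^0=0$. The hypotheses hold with $\Omega=\mathbb R^n$, $L=G=\theta=1$ and $D\le6$. Every ε-KKT point satisfies $\|\nabla f\|\le\varepsilon$, so the lower bound carries over. ∎

## 5. Application to trajectory planning

Consider one or several vehicles with affine dynamics, affine initial and terminal conditions, and box bounds on all states and controls. Let $p_a(k)$ be the position of vehicle $a$ at step $k$. Obstacle avoidance and mutual separation are expressed by
$$R_o^2-\|p_a(k)-o\|^2\le0,\qquad R^2-\|p_a(k)-p_{a'}(k)\|^2\le0, \tag{24}$$
where an obstacle has center $o$ and radius $R_o$.

Rank conditions can fail in this model. If a vehicle passes through the contact point of two tangent discs, the two constraint gradients are opposite there, but independent at some arbitrarily close points. LICQ, MFCQ and the constant rank condition all fail. The next result still applies.

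**Corollary 1.** *Let $f$ be bounded below, with a bounded and locally Lipschitz Hessian. For the model above and any initial trajectory, the iterates of Algorithm 2 are bounded, and one of the following holds.*

*(a) The penalty is bounded, an ε-KKT point is output within $O(\varepsilon^{-3/2})$ convex programs, and all accumulation points of the outputs are KKT points.*

*(b) The penalty is unbounded, and all accumulation points of the rejected points are infeasible stationary.*

**Proof.** Below, $C\ge1$ denotes constants independent of $\rho$, $\mu$ and $r$. At an iterate, $\hat c_0\ge t-C$. The positive margins of the box constraints give $t\ge\|y\|_\infty-C$. All $g_i$ are at most quadratic, so $s_i\le C(1+t^2)$. Hence
$$t-C-\log\big(C(1+t^2)\big)\le\Phi(y,B)\le\Phi(y^0,0)\le|f(y^0)|+v(y^0)+1 .$$
This bounds $t$ and $y$. Assumption 1 therefore holds with $\alpha=1$, and Theorem 2(i) gives (a) when $\rho$ is bounded.

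Let $\rho$ be unbounded. By Theorem 2(iii), it suffices to exclude a feasible accumulation point $y^*$ of the rejected points. We use the pseudonormality argument of [23]. Along a subsequence converging to $y^*$, conditions (4) give $\lambda\to\lambda^*$ with
$$\sum_i\lambda_i^*=1,\qquad \sum_i\lambda_i^*\nabla g_i(y^*)=0 .$$
By Lemma 6(a), these points eventually satisfy $v(y)>m\rho\mu/4$. If $\lambda_i^*>0$, then eventually
$$g_i(y)\ge t-2\mu/\lambda_i>\mu\,(m\rho/4-2/\lambda_i)>0 .$$
Thus $\sum_i\lambda_i^*g_i(y)>0$. But $\sum_i\lambda_i^*g_i$ is concave, has zero gradient at $y^*$, and is nonpositive at $y^*$. It is therefore nonpositive everywhere, a contradiction. ∎

Alternative (b) cannot be omitted, because the planning problem may have no feasible trajectory.

## 6. Conclusion

A boundary matrix has been added to penalty sequential convex programming. Under bounded iterates and a bounded penalty, the resulting algorithm keeps the guarantee that all accumulation points of its outputs are KKT points. With Lipschitz Hessians, it also needs only $O(\varepsilon^{-3/2})$ convex programs in total. This is the unconstrained order, obtained for non-convex equalities and inequalities, from an infeasible start, and without a rank condition or strict complementarity.

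The improvement concerns the dependence on $\varepsilon$. The subproblem uses second derivatives and a matrix variable of order $n+m+1$, so it costs more than the usual convexified subproblem. The dependence on $m$ and $\bar\rho$ is not claimed to be optimal, and no numerical experiments are reported. Exploiting the stagewise sparsity of optimal control problems in **P2** is a natural next step.
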